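\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Step}{Step}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\off}{\mathrm{off}}

\begin{document}
\title{\bf An Exponential Speedup over Linearized ADMM for Positive Definite Sparse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning-based solvers for high-dimensional covariance estimation replace the proximal operators of the linearized alternating direction method of multipliers (LADMM) by other blocks. We prove that such a replacement can reduce the number of iterations exponentially. For the positive definite $\ell_1$-penalized estimator in dimension $p$, we construct explicit spectral and entrywise blocks that reach Frobenius error $\delta B\sqrt p$ in $O((B/\lambda)\,\delta^{-2}\log p)$ layers. Here $\lambda$ is the regularization parameter and $B$ bounds the Euclidean row norms of the thresholded input. No error bound, sparsity of the solution or strict complementarity is assumed. In contrast, on Gaussian samples from a well-conditioned model with $B,\lambda,\delta$ constant, LADMM started at the soft-thresholding estimator needs $\Omega(\sqrt p)$ iterations, however its fixed parameters are tuned. The new blocks can be evaluated without eigendecompositions. At fixed $B/\lambda$ and $\delta$, this gives a feasible, nearly optimal matrix in $p^2\,\mathrm{polylog}(p)$ operations. Finally, every network built from spectral and entrywise blocks needs $\Omega(1/\delta)$ layers, so none converges linearly at a rate independent of the dimension.
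\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Large covariance matrices are usually estimated under a sparsity assumption, and thresholding the sample covariance is the standard way to use it \citep{bl,rlz}. Thresholding can destroy positive definiteness, which most later uses of the estimate require. Xue, Ma and Zou \citep{xmz} therefore added an eigenvalue constraint to the soft-thresholding problem. Their estimator has no closed form, and computing it is expensive when the dimension $p$ is large.

The usual solvers alternate soft-thresholding with a projection onto the semidefinite cone, at a cost of order $p^3$ per iteration. They include ADMM, its linearized form LADMM, and accelerated variants \citep{xmz,bt,xu}. Their guarantees involve the Frobenius norm of a multiplier. This norm can be of order $p$ when the estimator has norm of order $\sqrt p$, so even with acceleration the guaranteed number of iterations for a fixed relative error grows like $\sqrt p$.

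Learning-based optimization (LBO) seeks faster solvers by unrolling an iteration and changing its blocks \citep{gl,xie,glad}. Tian et al.\ \citep{tian} applied this idea to LADMM for the above estimator and reported large savings in high dimensions. Their linear rate assumes an error bound, and their comparison with LADMM concerns a single step \citep[Theorems 4.4 and 4.5]{tian}. For linear semidefinite programs, Qian and Morris \citep{qm} identified equivariant networks that can represent the solution, by simulating a classical solver. These results leave open whether changing the blocks can improve the order of the iteration count.

In this paper, we show that it can. At fixed regularization and relative accuracy, the count falls from $\Omega(\sqrt p)$ for LADMM to $O(\log p)$. The lower bound holds with high probability for sample covariance matrices, and the upper bound holds for every input whose thresholded rows have bounded norm. The same construction removes the cubic cost per iteration. We also prove that no choice of spectral and entrywise blocks can remove the polynomial dependence on the accuracy.

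The construction combines the mirror-prox method \citep{nem} with scalar and matrix exponentiated updates \citep{kw,trw}, and its fast implementation follows Arora and Kale \citep{ak}. The usual analysis of mirror-prox, on an $\ell_1$ ball and a trace ball, gives a bound $p$ times larger than ours. The closest methods with local norms are those for box-simplex and box-spectraplex games \citep{she,jt}. Their width parameter is of order $p$ here, because the support of the solution is unknown. We use instead that every row of the solution has bounded $\ell_1$ norm and that the multiplier has bounded diagonal. Neither constraint has a closed-form entropic projection on symmetric matrices. We avoid both projections by normalizing the matrices that the two blocks exchange and charging the errors to penalties, in the spirit of a reduction from online learning \citep{co}.

The rest of the paper is arranged as follows. Section \ref{sec2} describes the estimator, LADMM and the new scheme. Section \ref{sec3} states the results, and Section \ref{sec4} concludes. The proofs are in the appendix.

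\section{High-dimensional covariance matrix estimation}\label{sec2}

In this section, we first recall the optimization problem and its LADMM iteration, and then construct the new blocks. Throughout, $J$ is the all-ones matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $C$ denotes absolute constants. The map $\mathcal S_t$ soft-thresholds the off-diagonal entries at level $t$ and keeps the diagonal.

For a symmetric $S\in\mathbb R^{p\times p}$, $\lambda>0$ and $\epsilon\ge0$, the estimator $\hS$ solves
\begin{equation}\label{prob}
\min_{\Sigma\succeq\epsilon I}\ f(\Sigma):=\tfrac12\|\Sigma-S\|_F^2+\lambda\|\Sigma\|_{1,\off}.
\end{equation}
A feasible $\hS$ is optimal if and only if there are symmetric $\Lambda^*,\Gamma^*$ with
\begin{equation}\label{kkt}
S=\hS+\Lambda^*-\Gamma^*,\quad \Lambda^*\in\lambda\,\partial\|\hS\|_{1,\off},\quad \Gamma^*\succeq0,\quad \Gamma^*(\hS-\epsilon I)=0 .
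\end{equation}
Let $f_0(\Sigma)=\frac12\|\Sigma-S\|_F^2$ for feasible $\Sigma$, and $f_0=+\infty$ otherwise. With penalties $\rho_k>0$ and parameters $\phi_1,\phi_2\ge1$, LADMM is
\begin{equation}\label{ladmm}
\left\{\begin{aligned}
\Sigma^{(k+1)}&=\prox_{f_0/(\rho_k\phi_1)}\!\big(\Sigma^{(k)}-\tfrac1{\phi_1}(\Sigma^{(k)}-W^{(k)}+\Lambda^{(k)}/\rho_k)\big),\\
W^{(k+1)}&=\mathcal S_{\lambda/(\rho_k\phi_2)}\big(W^{(k)}+\tfrac1{\phi_2}(\Sigma^{(k+1)}-W^{(k)}+\Lambda^{(k)}/\rho_k)\big),\\
\Lambda^{(k+1)}&=\Lambda^{(k)}+\rho_k(\Sigma^{(k+1)}-W^{(k+1)}).
\end{aligned}\right.
\end{equation}
The baseline in \citep{tian} has constant $\rho_k$, and $\phi_1=\phi_2=1$ gives ADMM.

Our scheme uses one scale parameter, which can be read off the input.

\begin{assumption}[Bounded rows]\label{asm}
The number $B\ge\lambda$ bounds the Euclidean norm of every row of $\mathcal S_{\lambda/2}(S-\epsilon I)$.
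\end{assumption}

Set
\[
r=2B^2/\lambda,\qquad \gamma=4B,\qquad \alpha=1/2000,\qquad L=\log(6p),
\]
and let $h(X)=f(\epsilon I+rX)/(\gamma r)$. This is a sum $\sum_{i,j}h_{ij}(X_{ij})$ of scalar convex functions. A \emph{state} is a triple $z=(P,N,G)$ of symmetric matrices, where $P$ and $N$ have positive entries and $G\succ0$. The matrix $X=P-N$ represents $(\Sigma-\epsilon I)/r$, and $G$ represents $\Gamma^*/\gamma$. Write $m_i=\sum_j(P_{ij}+N_{ij})$.

(Normalization). Let $\psi(t)=\min\{1,(t-1)_+\}$ and $Q_{ij}=4\psi(m_i)+4\psi(m_j)$. Define
\[
\widetilde X_{ij}=\frac{X_{ij}}{\max\{1,m_i/2,m_j/2\}},\qquad
\widetilde G_{ij}=\frac{G_{ij}}{\sqrt{\max\{1,G_{ii}/2\}\max\{1,G_{jj}/2\}}},
\]
and the update direction
\begin{equation}\label{field}
F(z)=\Big(Q-\widetilde G,\ \ Q+\widetilde G,\ \ \widetilde X+4\diag\big(\psi(G_{ii})\big)\Big).
\end{equation}

(Entrywise and spectral blocks). For a direction $A=(A^P,A^N,A^G)$, define $\Step(z,A)=(P',N',G')$ by
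\begin{equation}\label{blocks}
\left\{\begin{aligned}
P'_{ij}&=P_{ij}\,e^{-\alpha(A^P_{ij}+g_{ij})},\qquad N'_{ij}=N_{ij}\,e^{-\alpha(A^N_{ij}-g_{ij})},\\
G'&=\exp(\log G-\alpha A^G),
\end{aligned}\right.
\end{equation}
where $g_{ij}$ solves $g_{ij}\in\partial h_{ij}(P'_{ij}-N'_{ij})$. This scalar inclusion has exactly one solution, because $P'_{ij}-N'_{ij}$ is a decreasing bijection of $\mathbb R$ as a function of $g_{ij}$. The first line of \eqref{blocks} replaces soft-thresholding, and the second replaces the semidefinite projection.

(Unrolled scheme). Start from $z_0=(J/(2p),J/(2p),I)$. For $k=0,\dots,K-1$, set
\begin{equation}\label{scheme}
w_k=\Step(z_k,F(z_k)),\qquad z_{k+1}=\Step(z_k,F(w_k)).
\end{equation}
Since $\log G$ is updated additively, a layer costs two matrix exponentials and $O(p^2)$ scalar operations. Let $X_k$ be the matrix $X$ of the state $w_k$, and let $Y_K$ be the matrix $\log G$ of the state $z_K$. The two outputs are
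\begin{equation}\label{out}
\overline\Sigma_K=\epsilon I+\frac rK\sum_{k<K}X_k,\qquad
\Sigma^+_K=\epsilon I+\frac r{\alpha K}\,(2LI-Y_K).
\end{equation}

Like the network of \citep{tian}, this scheme consists of a spectral block, an entrywise block, entrywise weights and an additive multiplier update. It differs in using an extragradient step and in computing the weights from the current state.

\section{Theoretical Properties}\label{sec3}

In this section, we first compare the convergence of \eqref{scheme} with that of LADMM. We then bound the total cost and specialize to sampled data. Finally, we give a lower bound that applies to all choices of blocks.

\subsection{Convergence properties of algorithms}

\begin{theorem}[Convergence rate of the new scheme]\label{thm:up}
Under Assumption \ref{asm}, for every $K\ge1$,
\begin{equation}\label{up1}
\|\overline\Sigma_K-\hS\|_F^2\le C\,\frac B\lambda\,\frac LK\,B^2p .
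\end{equation}
If $K\ge L$, then also $\Sigma_K^+\succeq\epsilon I$ and
\begin{equation}\label{up2}
\tfrac12\|\Sigma_K^+-\hS\|_F^2\le f(\Sigma_K^+)-f(\hS)\le C\,\frac{B^2}{\lambda^2}\,\frac LK\,B^2p .
\end{equation}
\end{theorem}

Lemma \ref{lem:rows} shows that $\|\hS-\epsilon I\|_F\le B\sqrt p$, so we call an error of $\delta B\sqrt p$ \emph{accuracy $\delta$}, for $0<\delta<1$. By \eqref{up1}, it is reached in $O((B/\lambda)\delta^{-2}L)$ layers. Projecting $\overline\Sigma_K$ onto the feasible set preserves \eqref{up1} but may increase the $\ell_1$ penalty. The output $\Sigma_K^+$ is feasible and controls the penalty as well.

For comparison, the fast dual proximal gradient method started at zero has error at most $2\|\Lambda^*\|_F/K\le2\lambda p/K$ after $K$ iterations \citep{bt}. It reaches accuracy $\delta$ in $\lceil2(\lambda/B)\sqrt p/\delta\rceil$ iterations. The smaller of the two counts is at most their geometric mean, which removes $\lambda$ from the bound.

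\begin{corollary}[Arbitrary regularization]
Under Assumption \ref{asm}, the better of the two methods reaches accuracy $\delta$ in $O(p^{1/4}L^{1/2}\delta^{-3/2})$ layers, uniformly in $\lambda$.
\end{corollary}

We next show that the factor $\sqrt p$ is really incurred by LADMM. We start it at the exact primal--dual solution of the problem without the eigenvalue constraint:
\begin{equation}\label{init}
\Sigma^{(0)}=W^{(0)}=\mathcal S_\lambda(S),\qquad\Lambda^{(0)}=S-\mathcal S_\lambda(S).
\end{equation}

\begin{theorem}[Lower bound for LADMM]\label{thm:ladmm}
Let $\lambda=1/200$ and $0\le\epsilon\le1$. For every sufficiently large $p$, there is a matrix $\Sigma^\star$ with $0.08I\preceq\Sigma^\star-\epsilon I\preceq3I$ and the following property. Every symmetric $S$ with $\|S-\Sigma^\star\|_\infty\le1/2000$ satisfies Assumption \ref{asm} with $B=2$. Moreover, for all $\phi_1,\phi_2\ge1$ and all nondecreasing sequences $(\rho_k)$, the iterates \eqref{ladmm} started at \eqref{init} satisfy
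\[
\|\Sigma^{(k)}-\hS\|_F\ge\sqrt p/300\qquad\text{for all }k\le\sqrt p/30 .
\]
In particular, this holds with probability at least $1-1/p$ for the sample covariance of $n\ge C\log p$ independent draws from $\mathcal N(0,\Sigma^\star)$.
\end{theorem}

On the same data, \eqref{scheme} goes below this error in $O(\log p)$ layers. The LADMM parameters may be chosen after seeing both the data and the solution. Growing penalties, which are used to accelerate ADMM \citep{xu}, are included. The cause of the slowdown is a single negative eigenvalue with a delocalized eigenvector. Projection repairs it with a change of norm $O(1)$, whereas the estimator repairs it by moving every nonzero entry, a change of norm $\Omega(\sqrt p)$.

\subsection{Statistical and computational consequences}

We count each solution of the scalar inclusion in \eqref{blocks} as one operation.

\begin{theorem}[Nearly linear time]\label{thm:time}
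Under Assumption \ref{asm}, a randomized implementation of \eqref{scheme} uses $O(p^2K^4\log(2pK))$ operations and no eigendecomposition. With probability at least $1-1/p$, its outputs satisfy all conclusions of Theorem \ref{thm:up}.
\end{theorem}

For fixed $B/\lambda$ and $\delta$, the cost is $O(p^2\log^5p)$, which is nearly linear in the size of $S$.

Assumption \ref{asm} holds in the usual statistical setting, even though $\|S\|_\op$ is large when $p\gg n$. Suppose that the data are sub-Gaussian with covariance $\epsilon I\preceq\Sigma^\star\preceq MI$. For $n\gtrsim\log p$, with high probability $\|S-\Sigma^\star\|_\infty\le C_0\sqrt{\log p/n}$, where $C_0$ depends on the sub-Gaussian norm \citep{ver}.

\begin{corollary}[Sampled data]
Let $\lambda=2C_0\sqrt{\log p/n}\le M$. On the above event, Assumption \ref{asm} holds with $B=2M$. Hence $\overline\Sigma_K$ has accuracy $\delta$ after $O(\delta^{-2}\sqrt{n\log p})$ layers, and $\Sigma^+_K$ after $O(\delta^{-2}n)$ layers. The constants depend only on $M/C_0$.
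\end{corollary}

Indeed, each off-diagonal entry of $\mathcal S_{\lambda/2}(S)$ is at most $|\Sigma^\star_{ij}|$ in absolute value, so the rows in Assumption \ref{asm} have norm at most $M+\lambda/2$. The gain over the Euclidean bound is therefore in the ultra-high-dimensional regime $p\gg n^2$.

\subsection{Limits of reparameterization}

To see how much further other blocks could go, we use a generous model. A \emph{spectral--entrywise network} keeps a list of $p\times p$ matrices, initially $(S,I,J)$, and outputs one of them. It has two kinds of operations.
\begin{itemize}
\item At no cost, it may append an arbitrary function of the listed matrices applied entrywise, with the same function at every position. It may also append $A^\top$ or $AJ$ for a listed $A$.
\item In one \emph{stage}, it may append any number of elements of the matrix algebra generated by the list. These include products, inverses and all spectral functions of symmetric elements.
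\end{itemize}
All choices may depend arbitrarily on the instance. One iteration of \eqref{ladmm} is one stage, and one layer of \eqref{scheme} is two. Weights attached to individual positions are excluded, since they could then simply store $\hS$.

\begin{theorem}[Lower bound for all networks]\label{thm:all}
Let $\lambda=1/4$, $\epsilon\ge0$, $K\ge1$ and $p\ge48K$. There is an $S$ of bandwidth at most $31$, with $\frac13I\preceq S-\epsilon I\preceq25I$, such that every output $\Sigma$ of a network with $K$ stages satisfies
\[
\|\Sigma-\hS\|_F\ge\frac{\sqrt p}{500K}.
\]
\end{theorem}

Here $B=25$ is admissible. Thus, for fixed $B/\lambda\ge100$ and $p\ge C/\delta$, the best possible number of stages lies between $\Omega(1/\delta)$ and $O(\delta^{-2}\log p)$. In particular, no network in this model has a linear rate that is uniform in $p$. The model is the algebraic form of walk refinement \citep{lps}. The proof places a chain of Nesterov's type \citep{nes} on a ladder of parity gadgets, like those used for the Weisfeiler--Leman algorithm \citep{cfi,fur,lps}.

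\section{Conclusion}\label{sec4}

We showed that replacing the two proximal operators reduces the number of iterations for positive definite sparse covariance estimation from order at least $\sqrt p$ to order $\log p$, at fixed regularization and accuracy. It also reduces the total cost to nearly linear in the input size. The results are asymptotic and the constants are not optimized. They show that fast blocks exist, and do not show that training finds them.

Two questions remain open. The optimal exponent of $1/\delta$ lies between one and two. Theorem \ref{thm:ladmm} also does not cover other starting points or penalty sequences that decrease.

\appendix
\section{Proofs for Results}

Replacing $S$ and $\Sigma$ by $S-\epsilon I$ and $\Sigma-\epsilon I$, we assume throughout that $\epsilon=0$.

\subsection{Proof of Theorem \ref{thm:up}}

\begin{lemma}[Row bounds]\label{lem:rows}
Every row $\hS_i$ of $\hS$ satisfies $\|\hS_i\|_2\le B$ and $\|\hS_i\|_1\le r$. Moreover, $\Gamma^*_{ii}\le\gamma/2$.
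\end{lemma}
\begin{proof}
Let $\ell_i=\sum_{j\ne i}|\hS_{ij}|$. By \eqref{kkt} and Assumption \ref{asm},
\[
0=(\Gamma^*\hS)_{ii}=\|\hS_i\|_2^2-\ip{S_i}{\hS_i}+\lambda\ell_i\ge\|\hS_i\|_2^2-B\|\hS_i\|_2+\tfrac\lambda2\ell_i .
\]
Hence $\|\hS_i\|_2\le B$ and $\ell_i\le B^2/(2\lambda)$, so that $\|\hS_i\|_1\le B+B^2/(2\lambda)\le r$. Finally, $\Gamma^*_{ii}=\hS_{ii}-S_{ii}\le2B$.
\end{proof}

Let $X^*=\hS/r$, and let $P^*,N^*$ be its entrywise positive and negative parts. We compare the iterates with $z^*=(P^*,N^*,G^*)$, where $G^*$ is either $\Gamma^*/\gamma$ or $0$. In both cases $m_i^*\le1$ and $\|G^*\|_\infty\le1/2$.

We identify a triple with a block-diagonal matrix. The $2p^2$ entries of its first two components are $1\times1$ blocks, and its third component is a $p\times p$ block. States are then positive definite. Define
\[
D(u,z)=\Tr(u\log u-u\log z-u+z),\qquad H(u,z)=\|u^{1/2}-z^{1/2}\|_F .
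\]
Expanding in the eigenbases of $u$ and $z$ and using $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives $D\ge H^2$. For a state $z$, put
\[
e_X=\sum_i(m_i-2)_+,\quad e_G=\sum_i(G_{ii}-2)_+,\quad e(z)=e_X+e_G,\quad v(z)=\sum_i\psi(G_{ii}).
\]
Then $\Tr z\le4p+e(z)$. By construction, $\widetilde G\succeq0$ and $\|\widetilde G\|_\infty\le2$. The rows of $\widetilde X$ have $\ell_1$ norm at most $2$, so $\|\widetilde X\|_\op\le2$.

The next lemma shows that the penalties pay for the normalization.

\begin{lemma}\label{lem:stab}
For every state $z$, we have $\ip{F(z)}{z-z^*}\ge-\ip{G^*}X+2e(z)+2v(z)$.
\end{lemma}
\begin{proof}
Expanding \eqref{field} gives
\begin{align*}
\ip{F(z)}{z-z^*}={}&\ip{\widetilde G}{X^*}-\ip{G^*}X+\ip{G^*-\widetilde G}{X-\widetilde X}+\ip{\widetilde X}{G-\widetilde G}\\
&+8\sum_i\psi(m_i)(m_i-m_i^*)+4\sum_i\psi(G_{ii})(G_{ii}-G^*_{ii}).
\end{align*}
The first term is nonnegative. Since $m^*_i\le1$ and $G^*_{ii}\le1/2$, the second line is at least $8e_X+4e_G+2v(z)$.

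With $c_i=\min\{1,2/m_i\}$, we have
\begin{equation}\label{clip}
\|X-\widetilde X\|_1\le\sum_{i,j}(P_{ij}+N_{ij})(2-c_i-c_j)=2e_X .
\end{equation}
So the third term is at least $-5e_X$. Checking the cases according to which of $G_{ii},G_{jj}$ exceed $2$, we also obtain
\begin{align*}
|G_{ij}-\widetilde G_{ij}|&\le\sqrt{G_{ii}G_{jj}}-\sqrt{\min\{G_{ii},2\}\min\{G_{jj},2\}}\\
&\le\tfrac12(G_{ii}-2)_++\tfrac12(G_{jj}-2)_+ .
\end{align*}
So the fourth term is at least $-2e_G$. Adding the bounds proves the lemma.
\end{proof}

The following smoothness estimate has no factor depending on $p$. It is the source of the speedup.

\begin{lemma}\label{lem:smooth}
For states $z,z'$, the difference $\Delta=F(z)-F(z')$ satisfies $\|\Delta\|_\op\le12$ and
\[
\|\Delta z^{1/2}\|_F^2\le1400\,H(z,z')^2+352\,e(z).
\]
\end{lemma}
\begin{proof}
The entries of $\Delta^P$ and $\Delta^N$ are at most $8+4$ in absolute value, and $\|\Delta^G\|_\op\le4+4$. This gives the first claim.

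Let $u_i$ be the rows of $U=G^{1/2}$, and let $\xi_i=(\sqrt{P_{ij}},\sqrt{N_{ij}})_j\in\mathbb R^{2p}$. Thus $\|u_i\|^2=G_{ii}$ and $\|\xi_i\|^2=m_i$. Primes refer to $z'$. We have $H^2=H_X^2+H_G^2$, where
\[
H_X^2=\sum_i\|\xi_i-\xi_i'\|^2,\qquad H_G^2=\sum_i\|u_i-u_i'\|^2 .
\]
Let $\pi$ be the projection onto the centered ball of radius $\sqrt2$, which is nonexpansive. The matrix $\widetilde U$ with rows $\pi u_i$ satisfies $\widetilde G=\widetilde U\widetilde U^\top$ and $\|U-\widetilde U\|_F^2\le e_G$. Note also that $t\mapsto\psi(t^2)$ is $2\sqrt2$-Lipschitz.

\textbf{Step 1: The scalar blocks.} We have $|\Delta^P_{ij}|,|\Delta^N_{ij}|\le a_i+a_j$, where
\[
a_i=\sqrt2\,\|\pi u_i-\pi u_i'\|+4|\psi(m_i)-\psi(m_i')| .
\]
Here $a_i\le8$ and $a_i\le\sqrt2\|u_i-u_i'\|+8\sqrt2\|\xi_i-\xi_i'\|$, so $\sum_ia_i^2\le130H^2$. These blocks therefore contribute at most
\[
\sum_{i,j}(P_{ij}+N_{ij})(a_i+a_j)^2\le4\sum_im_ia_i^2\le1040H^2+256e_X .
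\]

\textbf{Step 2: The matrix block.} Write $\widetilde X=\widetilde P-\widetilde N$, where $P$ and $N$ are rescaled in the same way as $X$. Let $\widetilde\xi_i$ be the corresponding vectors of square roots, so that $\|\widetilde\xi_i\|\le\sqrt2$. The number $\widetilde P_{ij}^{1/2}$ is the minimum of the coordinate of $\pi\xi_i$ belonging to $P_{ij}$ and the coordinate of $\pi\xi_j$ belonging to $P_{ji}$. The same holds for $N$. Hence $\sum_i\|\widetilde\xi_i-\widetilde\xi_i'\|^2\le2H_X^2$. By the Cauchy--Schwarz inequality, the rows of $A=\widetilde X-\widetilde X'$ satisfy
\[
\sum_i\|A_i\|_1^2\le\sum_i\|\widetilde\xi_i+\widetilde\xi_i'\|^2\,\|\widetilde\xi_i-\widetilde\xi_i'\|^2\le16H_X^2 .
\]
The rows of $\widetilde U$ have norm at most $\sqrt2$, so $\|A\widetilde U\|_F^2\le32H_X^2$. Since $\Delta^G-A$ is diagonal with entries $4\psi(G_{ii})-4\psi(G'_{ii})$,
\begin{align*}
\|\Delta^GU\|_F&\le\|A\widetilde U\|_F+\|(\Delta^G-A)\widetilde U\|_F+8\|U-\widetilde U\|_F\\
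&\le\sqrt{32}\,H_X+16H_G+8\sqrt{e_G}.
\end{align*}
The square of the last expression is at most $352(H^2+e_G)$. Together with Step 1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
For later use, we allow each evaluation of $F$ in \eqref{scheme} to be replaced by a triple $\widehat F$ of symmetric matrices such that
\begin{equation}\label{inexact}
\|\widehat F-F\|_\op\le\zeta:=1/(4K),\qquad\widehat F^G-F^G\text{ is diagonal}.
\end{equation}

\textbf{Step 1: One layer.} Write $h(z)=h(P-N)$. If $z'=\Step(z,A)$, then $(\log z-\log z')/\alpha-A$ is a subgradient of $h$ at $z'$. Hence, for every triple $u\succeq0$,
\[
\alpha\big[\ip A{z'-u}+h(z')-h(u)\big]\le D(u,z)-D(u,z')-D(z',z).
\]
Apply this to $w_k$ with $u=z_{k+1}$, and to $z_{k+1}$ with $u=z^*$. Put $D_k=D(z^*,z_k)$ and $\widehat\Delta=\widehat F(w_k)-\widehat F(z_k)$. Adding the two inequalities and using $D\ge H^2$ gives
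\begin{equation}\label{layer}
\begin{aligned}
&\alpha\big[\ip{\widehat F(w_k)}{w_k-z^*}+h(X_k)-h(X^*)\big]\\
&\qquad\le D_k-D_{k+1}+\alpha\ip{\widehat\Delta}{w_k-z_{k+1}}-\|R\|_F^2-H(w_k,z_k)^2,
\end{aligned}
\end{equation}
where $R=w_k^{1/2}-z_{k+1}^{1/2}$. We have $w_k-z_{k+1}=w_k^{1/2}R+Rw_k^{1/2}-R^2$ and $\alpha\|\widehat\Delta\|_\op\le1/2$. Therefore
\begin{align*}
\alpha\ip{\widehat\Delta}{w_k-z_{k+1}}-\|R\|_F^2&\le2\alpha\|\widehat\Delta w_k^{1/2}\|_F\|R\|_F-\tfrac12\|R\|_F^2\\
&\le2\alpha^2\|\widehat\Delta w_k^{1/2}\|_F^2 .
\end{align*}
Write $e_k=e(w_k)$ and $v_k=v(w_k)$. By Lemma \ref{lem:smooth} and \eqref{inexact},
\[
\|\widehat\Delta w_k^{1/2}\|_F^2\le2800H(w_k,z_k)^2+704e_k+8\zeta^2(4p+e_k).
\]
By Lemma \ref{lem:stab} and $\Tr z^*\le2p$,
\[
\ip{\widehat F(w_k)}{w_k-z^*}\ge-\ip{G^*}{X_k}+2e_k+2v_k-\zeta(6p+e_k).
\]
We insert these bounds in \eqref{layer}. Since $5600\alpha^2\le1$ and $2-\zeta-2\alpha(704+8\zeta^2)\ge1$, we obtain
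\[
\alpha\big[h(X_k)-h(X^*)-\ip{G^*}{X_k}+e_k+v_k\big]\le D_k-D_{k+1}+p/K .
\]

\textbf{Step 2: Summation.} The entries of $P^*,N^*$ are at most $1$ and sum to at most $p$, and $\Tr G^*\le p$. Hence $D_0\le2p\log(2p)+2p\le2pL$, and
\begin{equation}\label{master}
\alpha\sum_{k<K}\big[h(X_k)-h(X^*)-\ip{G^*}{X_k}+e_k+v_k\big]+D_K\le3pL .
\end{equation}
Take $G^*=\Gamma^*/\gamma$. By \eqref{kkt}, the $1$-strongly convex function $f-\ip{\Gamma^*}\cdot$ is minimized at $\hS$, and $\ip{\Gamma^*}\hS=0$. Thus
\[
h(X_k)-h(X^*)-\ip{G^*}{X_k}\ge\frac{\|rX_k-\hS\|_F^2}{2\gamma r}.
\]
By convexity, $\|\overline\Sigma_K-\hS\|_F^2\le6\gamma rpL/(\alpha K)$, which is \eqref{up1}.

\textbf{Step 3: The feasible output.} Let $\theta=3pL/(\alpha K)$. With $G^*=\Gamma^*/\gamma$, inequality \eqref{master} also shows that $D_K\le3pL$ and that the averages of $e_k$ and $v_k$ are at most $\theta$. With $G^*=0$, it shows that the average of $f(rX_k)-f(\hS)$ is at most $\gamma r\theta$.

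From $D\ge H^2$ we get $\Tr e^{Y_K}\le2\Tr G^*+2D_K\le p+6pL\le(6p)^2$. Hence $Y_K\preceq2LI$, and $\Sigma_K^+$ is feasible. The first inequality in \eqref{up2} then follows from strong convexity.

By \eqref{field} and \eqref{blocks}, $\Sigma_K^+=M+E$. Here $M$ is the average of the matrices $r\widetilde X_k$, and $E$ is diagonal. The entry $E_{ii}/r$ differs by at most $\zeta$ from $2L/(\alpha K)$ plus the average of $4\psi(G_{ii})$ over the states $w_k$. For $K\ge L$, it follows that $0\le E_{ii}\le Cr$ and $\Tr E\le Cr\theta$.

Moving one entry of the argument of $f$ toward zero increases $f$ at a rate of at most $(|S_{ij}|-\lambda)_+$ off the diagonal, and at most $|S_{ii}|$ on it. Both are at most $B$. So \eqref{clip} gives $f(r\widetilde X_k)\le f(rX_k)+2Bre_k$, and by convexity $f(M)-f(\hS)\le(\gamma+2B)r\theta$. Finally,
\[
f(M+E)-f(M)=\sum_iE_{ii}\big(M_{ii}-S_{ii}+\tfrac12E_{ii}\big)\le Cr\Tr E .
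\]
Since $B\le r$, we conclude that $f(\Sigma^+_K)-f(\hS)\le Cr^2\theta$, which is \eqref{up2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ladmm}}

We first bound the speed of LADMM on an arbitrary input.

\begin{lemma}\label{lem:speed}
Let $T=\mathcal S_\lambda(S)$, and let $\nu$ be its Frobenius distance to the semidefinite cone. For $\phi_1,\phi_2\ge1$ and nondecreasing $(\rho_k)$, the iterates started at \eqref{init} satisfy $\|\Sigma^{(k)}-T\|_F\le4k\nu$.
\end{lemma}
\begin{proof}
Let $\mathcal T_k$ be the update \eqref{ladmm} on triples $\omega=(\Sigma,W,\Lambda)$, and define the seminorm
\[
\|\omega\|_k^2=(\phi_1-1)\|\Sigma\|_F^2+\phi_2\|W\|_F^2+\rho_k^{-2}\|\Lambda\|_F^2 .
\]
We check the standard fact that $\mathcal T_k$ is nonexpansive for it. Let $(x,y,\rho_kv)$ be the difference of two inputs, and $(x',y',\rho_kv')$ the difference of their images. Then $v'=v+x'-y'$. Monotonicity of the two subdifferentials gives
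\begin{align*}
\ip{x'}{y-y'-v'+(\phi_1-1)(x-x')}&\ge0,\\
\ip{y'}{v'+(\phi_2-1)(y-y')}&\ge0 .
\end{align*}
Adding these shows that the squared seminorm of the difference decreases by at least
\[
(\phi_1-1)\|x-x'\|_F^2+(\phi_2-1)\|y-y'\|_F^2+\|v-v'+y-y'\|_F^2\ge0 .
\]

Let $T+E$ be the projection of $T$ onto the cone, so that $\|E\|_F=\nu$. Substituting \eqref{init} in \eqref{ladmm} gives $\mathcal T_k\omega_0-\omega_0=(E,y,\rho_k(E-y))$ for some $y$. Because $S-T\in\lambda\partial\|T\|_{1,\off}$, each $y_{ij}$ lies between $0$ and $E_{ij}/\phi_2$. Hence $\phi_2y_{ij}^2+(E_{ij}-y_{ij})^2\le E_{ij}^2$, and $\|\mathcal T_k\omega_0-\omega_0\|_k\le\sqrt{\phi_1}\,\nu$. The seminorms do not increase with $k$, so induction gives
\[
\|\omega_k-\omega_0\|_{k-1}\le k\sqrt{\phi_1}\,\nu .
\]
If $\phi_1\ge2$, this implies $\|\Sigma^{(k)}-T\|_F\le\sqrt2\,k\nu$. If $\phi_1<2$, we use $\Sigma^{(k)}=W^{(k)}+(\Lambda^{(k)}-\Lambda^{(k-1)})/\rho_{k-1}$ and obtain the bound $(2+\sqrt2)k\nu$.
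\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ladmm}]
By Friedman's theorem \citep{fri}, the second largest adjacency eigenvalue of a random simple $4$-regular graph is at most $2\sqrt3+o(1)$ with probability tending to one. So for all large $p\ge2000$, there is such a graph on $p$ vertices whose adjacency matrix $A$ has second eigenvalue at most $7/2$. Set
\[
\Sigma^\star=I-0.26A+(J-I-A)/p .
\]
Its eigenvalues are $0.96-5/p$ and numbers $1-0.26\mu-(1+\mu)/p$ with $-4\le\mu\le7/2$. All lie in $[0.08,3]$.

Let $\eta=1/2000$ and $\|S-\Sigma^\star\|_\infty\le\eta$. Outside the support of $I+A$ we have $|S_{ij}|\le0.001<\lambda/2$, so $B=2$ is admissible. Let $S'$ agree with $\Sigma^\star$ on the support of $I+A$ and with $S$ elsewhere. Then $\|S-S'\|_F\le\eta\sqrt{5p}$ and $T':=\mathcal S_\lambda(S')=I-0.255A$.

For the input $S'$, the matrices
\[
\hS'=0.251\,(4I-A),\qquad\Gamma^*=0.004J
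\]
satisfy \eqref{kkt}. Indeed, both are positive semidefinite and their product is zero. The matrix $S'+\Gamma^*-\hS'$ vanishes on the diagonal, equals $-\lambda$ on the edges, and is bounded by $\lambda$ elsewhere. Note that $\hS'-T'=0.004(I+A)$.

Both $S\mapsto\hS$ and $S\mapsto T$ are proximal maps, and hence nonexpansive. Therefore
\[
\|\hS-T\|_F\ge(0.004-2\eta)\sqrt{5p}\ge0.0067\sqrt p .
\]
The matrix $T'$ has the simple eigenvalue $-0.02$, and its other eigenvalues exceed $0.1$. Since $\|T-T'\|_\op\le5\eta$, we get $\nu\le0.0225$. Lemma \ref{lem:speed} now gives
\[
\|\Sigma^{(k)}-\hS\|_F\ge0.0067\sqrt p-0.09k\ge\sqrt p/300\qquad\text{for }k\le\sqrt p/30 .
\]
The statement about samples follows from Bernstein's inequality and a union bound over the entries \citep{ver}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}
\begin{proof}
We store $Y=\log G$ in place of $G$ and evaluate $F$ so that \eqref{inexact} holds. The matrices $\widetilde X$ and $Q$ are computed exactly in $O(p^2)$ operations. Suppose that we have a symmetric $\widehat G$ with
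\begin{equation}\label{sketch}
|\widehat G_{ij}-G_{ij}|\le C\eta\sqrt{G_{ii}G_{jj}}\qquad\text{for all }i,j .
\end{equation}
The entry $\widetilde G_{ij}$ is the product of $G_{ij}/\sqrt{G_{ii}G_{jj}}$ and $\sqrt{\min\{G_{ii},2\}\min\{G_{jj},2\}}$. So using $\widehat G$ changes $\widetilde G_{ij}$ by $O(\eta)$, and likewise $\psi(G_{ii})$.. Thus \eqref{inexact} holds for $\eta=c/K$ with a small absolute constant $c$.

As long as \eqref{inexact} has held, every stored $Y$ has $\|Y\|_\op\le7\alpha K\le K$. The rows $u_i$ of $e^{Y/2}$ then have norm at least $e^{-K/2}$. A Taylor polynomial $q$ of degree $O(K)$ satisfies $\|q(Y)-e^{Y/2}\|_\op\le\eta e^{-K/2}$, so the $i$th row of $q(Y)$ is within $\eta\|u_i\|$ of $u_i$.

Draw a fresh $p\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/d)$ entries, where $d=\lceil C\eta^{-2}\log(2pK)\rceil$. By the Johnson--Lindenstrauss lemma \citep{ver}, with probability at least $1-1/(2pK)$, right multiplication by $\Pi$ preserves the inner product of any two rows of $q(Y)$ up to $\eta$ times the product of their norms. On this event, $\widehat G=(q(Y)\Pi)(q(Y)\Pi)^\top$ satisfies \eqref{sketch}.

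Horner's rule computes $q(Y)\Pi$, and then $\widehat G$, in $O(Kdp^2)$ operations. There are $2K$ evaluations. A union bound and the proof of Theorem \ref{thm:up} finish the argument.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

We partition all but at most seven indices into \emph{sites} of eight consecutive indices, each identified with $\mathbb F=\mathbb F_2^3$. The remaining indices are singleton blocks. For $\chi\in\mathbb F$, let $\Pi_\chi$ be the $8\times8$ matrix with entries $(-1)^{\chi\cdot(a+a')}/8$. These are mutually orthogonal rank-one projections with sum $I$, and $\Pi_\chi\circ\Pi_{\chi'}=\Pi_{\chi+\chi'}/8$. For a matrix $A$ indexed by sites, write $A[\chi]=A\otimes\Pi_\chi$, and call $A$ the \emph{$\chi$-component}.

A \emph{pattern} $\mathcal P$ gives each unordered pair of sites $s,t$ a set of labels $0\in\mathcal P(s,t)\subseteq\mathbb F$, with $\mathcal P(s,s)=\mathbb F$. Let $V(\mathcal P)$ be spanned by the matrices that are constant on each pair of blocks, together with the $E_{st}[\chi]$ for $\chi\in\mathcal P(s,t)$. Here $E_{st}$ is a matrix unit.

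\begin{lemma}\label{lem:pat}
The space $V(\mathcal P)$ contains $I$ and $J$ and is closed under $A\mapsto A^\top$ and $A\mapsto AJ$. It is orthogonal to $E_{st}[\chi]$ whenever $\chi\notin\mathcal P(s,t)$. If every label set is a subgroup, it is closed under all entrywise functions. If the relation $\chi\in\mathcal P(s,t)$ is transitive for every $\chi$, it is closed under matrix products.
\end{lemma}
\begin{proof}
For $\chi\ne0$, the projection $\Pi_\chi$ has zero row sums, so $E_{st}[\chi]$ annihilates block-constant matrices on both sides. All claims except the third then follow from $\Pi_\chi\Pi_{\chi'}=\delta_{\chi\chi'}\Pi_\chi$. If the label sets are subgroups, the space is closed under Hadamard products and contains $J$. On the finitely many values taken by a list of matrices, every function agrees with a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\textbf{Step 1: The ladder.} Let $n=2K$, and take cells $0,\dots,n$ of two sites each. Let $b_1,b_2,v$ be a basis of $\mathbb F$. Put $\chi_j=b_1$ for even $j$ and $\chi_j=b_2$ for odd $j$.

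The pair of sites in cell $j$ is \emph{rung} $j$. Let $T_j$ be $(-1)^j$ times the matrix that swaps them. For $1\le j\le n$, \emph{joint} $j$ consists of the four sites in cells $j-1$ and $j$. It has two \emph{rails}, which join corresponding sites of the two cells, and two remaining \emph{cross pairs}. Let $H_j$ be the adjacency matrix of its rails.

Define the pattern $\mathcal P_k$ as follows.
\begin{itemize}
\item Rung $j$ has the label set $\mathbb F$ if $j\le k$, and $\mathrm{span}(v,b_1+b_2)$ otherwise.
\item All rails of joint $j$ have $\mathrm{span}(v,\chi_j)$, and so do its cross pairs if $j\le k$.
\item All other pairs of distinct sites have $\mathrm{span}(v)$.
\end{itemize}
These sets are subgroups. Form $\mathcal Q_k$ by adding the labels $\chi_{k+1}$ and $\chi_{k+1}+v$ to rung $k+1$ and to the cross pairs of joint $k+1$. Then $\mathcal P_k\subseteq\mathcal Q_k\subseteq\mathcal P_{k+1}$.

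Every label of $\mathcal Q_k$ is transitive. The labels $0$ and $v$ occur on all pairs, and $b_1+b_2$ and $b_1+b_2+v$ occur only on rungs. Joints with the same $\chi_j$ are disjoint. Within joint $j$, the labels $\chi_j$ and $\chi_j+v$ occur on all six pairs if $j\le k+1$, and only on the rails otherwise. Outside these joints they occur at most on an end rung.

By Lemma \ref{lem:pat} and induction, if $S\in V(\mathcal P_0)$, then every matrix available after $K$ stages lies in $V(\mathcal P_K)$. It is thus orthogonal to $T_j[b_1]$ and $T_j[b_2]$ for $K<j\le n$.

\textbf{Step 2: The solution and its multipliers.} Put
\[
x=\frac1{50n},\quad c=\sqrt{1-x^2},\quad w_j=x\big(1+2.2(n-j)\big),\quad y_j=w_j+1.1x .
\]
For $1\le j\le n$, we have $0<w_j<y_j\le0.044$. On joint $j$, define
\[
R_j=cH_j+x(T_{j-1}+T_j),\qquad U_j=T_j-T_{j-1},\qquad\Gamma_j=(0.1I+y_jU_j)(I-R_j).
\]
The involutions $H_j$ and $T_{j-1}+T_j$ anticommute, so $R_j^2=I$. The involution $U_j$ commutes with both. Hence $\Gamma_j\succeq0$ and $\Gamma_j(I+R_j)=0$. Further, let
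\begin{gather*}
C_j^\pm=T_j[\chi_j]\pm T_j[\chi_{j+1}],\qquad D_j=T_j[0]+T_j[b_1+b_2],\\
F_j=H_j[0]+H_j[v]+H_j[v+\chi_j].
\end{gather*}
On the ladder, define
\begin{align*}
\hS&=6I-5I[b_1]-5I[b_2]+12I[0]+\sum_{j=1}^n\big(cH_j[\chi_j]+F_j\big)+x\sum_{j=0}^n(D_j+C_j^+),\\
\Lambda^*&=2I[0]-\tfrac14I+\sum_{j=1}^n\big(F_j-H_j[\chi_j]+w_jC_j^--cy_j(U_jH_j)[\chi_j]\big)+\sum_{j=0}^nD_j,\\
\Gamma^*&=\sum_{j=1}^n\Gamma_j[\chi_j],\qquad S=\hS+\Lambda^*-\Gamma^*.
\end{align*}

We verify \eqref{kkt}. The $\chi_j$-component of $\hS$ on joint $j$ is $I+R_j$. The remaining parts of the $b_1$- and $b_2$-components are $I+xT_0$ and $I+xT_n$. Every other component is at least $(6-2-x)I$. Thus $\hS\succeq0$, $\Gamma^*\succeq0$ and $\Gamma^*\hS=0$. The subgradient condition, with $\lambda=1/4$, is checked block by block.
\begin{itemize}
\item Within a site, the off-diagonal entries of $\hS$ are positive, and $\Lambda^*$ equals $\lambda(J-I)$.
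\item On rung $j$, the nonzero entries of $D_j$ equal $(-1)^j\lambda$. We have $|C_j^+|=|D_j|$ entrywise. The matrix $C_j^-$ is supported where $D_j$ vanishes, with entries bounded by $\lambda$.
\item On a rail of joint $j$, let $\sigma,\tau\in\{\pm1\}$ be the entries of $8\Pi_{\chi_j}$ and $8\Pi_v$ at a given position. For $(\sigma,\tau)=(+,+),(+,-),(-,+),(-,-)$, the entries of $8\hS$ are $3+c,\,c-1,\,1-c,\,1-c$. Those of $8\Lambda^*$ are $2,-2,2,2$.
\item On a cross pair, $\hS$ vanishes and $|\Lambda^*|\le y_j/8<\lambda$.
\end{itemize}
So $\hS$ is the solution for $S$.

\textbf{Step 3: The input.} Expanding the product gives
\[
\Gamma_j=0.1(I-R_j)+y_jU_j-cy_jU_jH_j-xy_j(T_j^2-T_{j-1}^2),
\]
where the last term is diagonal. The terms $U_jH_j$, which are the only ones on cross pairs, cancel in $S$.

Now let $j\ge1$. In $\hS-\Gamma^*$, the coefficient of $T_j[\chi_j]$ is $1.1x-y_j=-w_j$. The coefficient of $T_j[\chi_{j+1}]$ is $1.1x+y_{j+1}=w_j$ for $j<n$, and $x=w_n$ for $j=n$. These cancel against $w_jC_j^-$. All remaining terms carry labels of $\mathcal P_0$, so $S\in V(\mathcal P_0)$.

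On joint $j$, the $\chi_j$-component of $S$ differs from $\frac34I$ in operator norm by at most
\[
\|R_j-H_j\|_\op+\|\Gamma_j\|_\op+2\cdot0.044\le0.02+0.288+0.088<0.4 .
\]
The two end parts differ from $\frac34I$ by at most $x$. Every other component differs from $5.75I$ by at most $5+x$, except that the $0$-component is centered at $19.75I$. Hence $\frac13I\preceq S\preceq25I$. Only adjacent cells interact, so the bandwidth is at most $31$.

\textbf{Step 4: The error.} One ladder has $16(2K+1)\le48K$ indices, so at least $p/(96K)$ disjoint copies fit. Put $S=I$ on the remaining indices, and give the label set $\mathrm{span}(v)$ to all pairs of distinct sites that are not in a common ladder. The preceding steps apply to this direct sum.

In each copy, $\hS$ has coefficient $x$ along the $2K$ orthogonal matrices $T_j[b_1],T_j[b_2]$ with $K<j\le2K$. Each has squared norm $2$, and the output $\Sigma$ is orthogonal to all of them. Therefore
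\[
\|\Sigma-\hS\|_F^2\ge\frac p{96K}\cdot4Kx^2=\frac p{24\,(100K)^2}\ge\frac p{(500K)^2}.\qedhere
\]
\end{proof}

\end{document}
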